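# A SHORT PROOF OF CONSISTENCY FOR ORTHOGONAL SERIES REGRESSION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Popiński proved that least squares trigonometric and polynomial regression estimators are weakly consistent when $EY^2<\infty$, the density of the predictor is bounded away from zero, and the number of terms grows slowly enough. We give a short, self-contained proof which uses neither the normal equations nor their matrix. Differences of squared losses of estimators with $N+1$ terms lie in a single linear space of dimension at most $3N+2$, and one variance bound on that space suffices. The proof allows faster growth of $N$ than the original theorem. Under the original assumptions it also yields almost sure convergence.

*Mathematics Subject Classification*: 62G08, 62G20.

*Key words and phrases*: nonparametric regression, least squares, orthonormal system, consistency.

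## 1. Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be independent and identically distributed, where $EY^2<\infty$ and the distribution $\mu$ of $X$ has a density $\varrho$ on $[a,b]$. The risk and the empirical risk of a function $g\in L^2(\mu)$ are

$$L(g)=E(Y-g(X))^2,\qquad L_n(g)=\frac1n\sum_{i=1}^n(Y_i-g(X_i))^2 .$$

When $g$ depends on the sample, the sample is held fixed in computing $L(g)$. The regression function $f(x)=E(Y\mid X=x)$ minimizes $L$, and the excess error of $g$ is

$$J(g)=L(g)-L(f)=\int_a^b(f(x)-g(x))^2\varrho(x)\,dx .$$

We treat two orthonormal systems $e_0,e_1,\ldots$ together and distinguish them by a parameter $r$:

- $r=1$: the functions $1,\sin x,\cos x,\sin 2x,\cos 2x,\ldots$, normalized in $L^2[0,2\pi]$;
- $r=2$: the Legendre polynomials, normalized in $L^2[-1,1]$.

Put $V_N=\operatorname{span}\{e_0,\ldots,e_N\}$. Given integers $N(n)$, the series estimator $\widehat f_n$ is any measurably chosen minimizer of $L_n$ over $V_{N(n)}$. In the trigonometric case $N$ and $N(n)$ are even, except in Section 3.

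The main result of Popiński [8, Theorems 2.1 and 2.2] reads as follows.

**Theorem 1.1** (Popiński). *Suppose that $EY^2<\infty$ and $\varrho\ge c>0$. If*

$$N(n)\to\infty\quad\text{and}\quad N(n)^{4r+1}\ln N(n)/n\to0,$$

*then $J(\widehat f_n)\to0$ in probability.*

The proof in [8] bounds the smallest eigenvalue of the empirical Gram matrix and deduces a bound on the fitted coefficients. It then applies a theorem of Lugosi and Zeger [6] on constrained least squares, which rests on empirical process theory.

The simplest earlier route known to us is an adaptation of Newey's argument [7]; see also Huang [5] and Cohen, Davenport and Leviatan [3]. These papers assume a bounded conditional variance, but the method extends to the present setting. One projects $f$ onto $V_N$ and uses the normal equations to write the coefficient error as the inverse Gram matrix applied to a vector of residual averages. One probabilistic estimate shows that the Gram matrix is close to its mean, which bounds its inverse outside an exceptional event. A second estimate bounds the vector, and the two are then combined. With second moments this works when $N^{r+1}/n\to0$. With matrix concentration inequalities it works when $N^r\ln N/n\to0$ (compare [1], [3]).

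In Section 2 we prove Theorem 1.1 without the projection, the normal equations, or any comparison of empirical and true norms on $V_N$. We observe instead that the difference of two squared losses has the form $p(x)+yq(x)$ with $p\in V_{2N}$ and $q\in V_N$. The sampling error is a linear functional on this small space. Its mean square norm is at most the dimension divided by $n$, whatever the distribution, and one chain of inequalities finishes the proof.

The ingredients are classical. The bound on the norm of the sampling error over a finite-dimensional space is standard in the theory of sieves, as is the comparison of uniform and $L^2$ norms (see [2], [5]). Embedding squared losses in a linear space is a familiar way to bound Vapnik–Chervonenkis dimensions. Multiplicative risk bounds occur in Vapnik [11] and, through norm comparison, in randomized least squares [10]. Our contribution is the combination in Lemma 2.1, which we have not seen elsewhere.

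For completeness, Section 3 treats the remaining theorem of [8], on the error at the sample points.

## 2. Convergence of the excess error

Assume that $\varrho\ge c>0$. We use three elementary properties of the spaces $V_N$.

(a) *The product of two elements of $V_N$ belongs to $V_{2N}$.* Indeed, $V_N$ consists of the trigonometric polynomials of degree at most $N/2$, or of the algebraic polynomials of degree at most $N$.

(b) *For $g\in V_N$ we have $\sup g^2\le K_N\int g^2\,d\mu$, where $K_N=(N+1)^r/(2c)$.* The sum $\sum_{k=0}^Ne_k(x)^2$ equals $(N+1)/(2\pi)$ in the trigonometric case. In the Legendre case it is at most $(N+1)^2/2$, by the classical bound $e_k^2\le k+1/2$ on $[-1,1]$ (see [9]). The Schwarz inequality therefore gives $\sup g^2\le\frac12(N+1)^r\int_a^b g^2\,dx$, and it remains to use $\varrho\ge c$.

(c) *$\inf_{g\in V_N}J(g)\to0$ as $N\to\infty$.* For any density $\varrho$, the continuous functions with compact support in $(a,b)$ are dense in $L^2(\mu)$. By the Weierstrass theorems, each of them is a uniform limit of elements of $\bigcup_NV_N$.

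The whole argument is contained in the following lemma.

**Lemma 2.1.** *For each $n$ and $N$ there is a random variable $\delta=\delta_{nN}\ge0$ with $E\delta^2\le(3N+2)K_N/n$ such that, almost surely, all $\widehat g,g\in V_N$ with $L_n(\widehat g)\le L_n(g)$ satisfy*

$$L(\widehat g)-L(g)\le\delta\,\bigl(L(\widehat g)+L(g)\bigr).$$

*Proof.* For a function $h(x,y)$ write

$$\|h\|^2=Eh(X,Y)^2,\qquad \Delta_n(h)=Eh(X,Y)-\frac1n\sum_{i=1}^nh(X_i,Y_i).$$

The space

$$H=\{p(x)+yq(x):\ p\in V_{2N},\ q\in V_N\}$$

has dimension at most $3N+2$, and $\|\cdot\|$ is finite on it because $EY^2<\infty$. Its elements of norm zero may be disregarded: they are spanned by finitely many functions, so almost surely they all vanish at every sample point.

Fix a basis $\psi_1,\ldots,\psi_m$ of $H$ orthonormal with respect to $\|\cdot\|$, and put

$$\chi=\Big(\sum_{j=1}^m\Delta_n(\psi_j)^2\Big)^{1/2},\qquad \delta=\chi\sqrt{K_N}.$$

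Since $E\Delta_n(\psi_j)^2=n^{-1}\operatorname{Var}\psi_j(X,Y)\le1/n$, the bound on $E\delta^2$ holds. Expanding $h$ in this basis and applying the Schwarz inequality, we get $\Delta_n(h)\le\chi\|h\|$ for all $h\in H$ simultaneously.

Now let $u=y-\widehat g(x)$ and $v=y-g(x)$. Then $u-v\in V_N$. Also $u^2-v^2\in H$ by (a), because the terms $y^2$ cancel. Using $L_n(\widehat g)\le L_n(g)$ in the first step and (b) in the third, we obtain

$$\begin{aligned}
L(\widehat g)-L(g)&\le\Delta_n(u^2-v^2)\le\chi\,\|(u-v)(u+v)\|\le\delta\,\|u-v\|\,\|u+v\|\\
&\le\frac\delta2\bigl(\|u-v\|^2+\|u+v\|^2\bigr)=\delta\,\bigl(L(\widehat g)+L(g)\bigr).\qquad\blacksquare
\end{aligned}$$

The next theorem contains both cases of Theorem 1.1.

**Theorem 2.1.** *Suppose that $EY^2<\infty$ and $\varrho\ge c>0$. If $N(n)\to\infty$ and $N(n)^{r+1}/n\to0$, then $J(\widehat f_n)\to0$ in probability.*

*Proof.* Apply Lemma 2.1 with $N=N(n)$, $\widehat g=\widehat f_n$ and arbitrary $g\in V_{N(n)}$. Whenever $\delta<1$, it gives

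$$L(f)\le L(\widehat f_n)\le\frac{1+\delta}{1-\delta}\,\inf_{g\in V_{N(n)}}L(g).\tag{1}$$

Here $\delta\to0$ in probability, since $E\delta^2=O(N(n)^{r+1}/n)$. The infimum tends to $L(f)$ by (c). ■

This completes the proof of Popiński's theorem. Adding a maximal inequality strengthens its conclusion.

**Theorem 2.2.** *Suppose that $EY^2<\infty$ and $\varrho\ge c>0$. If $N(n)\to\infty$ and $N(n)^{r+1}=O(n/(\ln n)^{1+\gamma})$ for some $\gamma>0$, then $J(\widehat f_n)\to0$ almost surely.*

*Proof.* For $k\ge1$ let $I_k=\{n:2^k\le n<2^{k+1}\}$ and $M_k=\max_{n\in I_k}N(n)$. For all $n\in I_k$ apply Lemma 2.1 with $N=M_k$ and with the same basis $\psi_j$. Since $V_{N(n)}\subset V_{M_k}$, inequality (1) holds with $\delta=\delta_{nM_k}$ whenever this number is less than one.

For each $j$, the sequence $n\Delta_n(\psi_j)$, $n\ge1$, is a martingale with second moments at most $n$. Doob's $L^2$ inequality gives

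$$E\max_{n\in I_k}\Delta_n(\psi_j)^2\le 4^{-k}\cdot4\cdot2^{k+1}=8\cdot2^{-k}.$$

Summing over $j$, we find

$$E\max_{n\in I_k}\delta_{nM_k}^2\le8\cdot2^{-k}(3M_k+2)K_{M_k}=O(k^{-1-\gamma}).$$

These bounds are summable in $k$, so $\max_{n\in I_k}\delta_{nM_k}\to0$ almost surely. The assertion follows from (1) and (c). ■

The assumptions of Theorem 1.1 imply $N(n)^{r+1}=O(n^{2/5})$. Hence they already guarantee almost sure convergence.

## 3. Convergence of the mean squared prediction error

Now let the density $\varrho$ be arbitrary, and let $Y_i=f(X_i)+\eta_i$ with $f\in L^2(\mu)$. The errors $\eta_i$ are i.i.d. with mean zero and variance $\sigma^2<\infty$, and are independent of the predictors. The following is Theorem 3.1 of [8]. The proof is the standard projection argument (compare [4, Theorem 11.1]), which is the argument of [8] written without coordinates. We claim no novelty for it.

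**Theorem 3.1** (Popiński). *If $N(n)\to\infty$ and $N(n)/n\to0$, then*

$$R_n=\frac1n\sum_{i=1}^nE\bigl(f(X_i)-\widehat f_n(X_i)\bigr)^2\to0 .$$

*Proof.* Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $\{(g(X_i))_{i\le n}:g\in V_{N(n)}\}$. Put $F=(f(X_i))_{i\le n}$ and $\eta=(\eta_i)_{i\le n}$. The vector of fitted values is $\Pi(F+\eta)$, and $F-\Pi F$ is orthogonal to $\Pi\eta$. By independence, $E|\Pi\eta|^2=\sigma^2E\operatorname{Tr}\Pi\le\sigma^2(N(n)+1)$. Thus for every $g\in V_{N(n)}$,

$$R_n=\frac1nE|F-\Pi F|^2+\frac1nE|\Pi\eta|^2\le J(g)+\sigma^2\,\frac{N(n)+1}{n}.$$

Take the infimum over $g$ and use (c). ■

## 4. Conclusions

The only probabilistic facts used in proving Theorem 1.1 are the formula for the variance of a sample mean and Chebyshev's inequality. The growth conditions $N^5\ln N/n\to0$ and $N^9\ln N/n\to0$ of [8] are replaced by $N^2/n\to0$ and $N^3/n\to0$. This matches the range of Newey's method. We do not recover the wider range obtainable from matrix concentration, or the sharp rates known under further assumptions [1], [3].

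Since no formula for the estimator is used, (1) also holds for a minimizer of $L_n$ over any subset of $V_{N(n)}$, convex or not, with the infimum taken over that subset. For example, Theorems 2.1 and 2.2 remain true under the constraint of [6] that the absolute values of the coefficients sum to at most $\beta_n$. Any sequence $\beta_n\to\infty$ is allowed, because each fixed element of $\bigcup_NV_N$ eventually satisfies the constraint.

Finally, the proof depends on the spaces $V_N$ only through properties (a)–(c). It therefore applies on $[0,2\pi]^d$ to the trigonometric polynomials of degree at most $l$ in each variable. This space has dimension $D=(2l+1)^d$, the constant in (b) is $D/((2\pi)^dc)$, and $\dim H\le(2^d+1)D$. Weak consistency follows when $l\to\infty$ and $D^2/n\to0$.
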